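# Short Proofs of Two Theorems of Wen and Yin on Optimization with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We give short, self-contained proofs of both theorems in Wen and Yin's paper on the Cayley transform method. The main one states that curvilinear search with Armijo–Wolfe steps drives the gradient to zero on the Stiefel manifold. We prove it for differentiable objectives whose gradient on the manifold is continuous, and for bounded search matrices that give sufficient descent. The proof uses one compact set and no estimates on the search curve. The second theorem states that local maximizers of the factorized maxcut SDP with $n\times n$ cost matrix $C$ are global when the factor has at least $\min\{n,n+1-r\}$ rows, where $r$ is the least rank of $C$ plus a diagonal matrix. Our proof writes the optimality gap as a sum of one-sided derivatives. It needs no constraint qualification, second-order optimality theorem or duality theorem.

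**Keywords** Orthogonality constraint · Stiefel manifold · Cayley transformation · curvilinear search · maxcut SDP

**Mathematics Subject Classification (2020)** 65K05 · 90C22 · 90C26 · 90C30

## 1 Introduction

Many problems in numerical linear algebra and combinatorial optimization ask for a best matrix with orthonormal columns:

$$\min_{X\in\mathbb R^{n\times p}}\ \mathcal F(X),\quad\text{s.t. } X^\top X=I. \tag{1}$$

Here $\mathcal F$ is differentiable, and the feasible set is the compact Stiefel manifold $\mathcal M_n^p$. Wen and Yin [15] solve (1) by searching along feasible curves obtained from the Cayley transform.

Their paper contains two theorems. The main guarantee for the method [15, Theorem 2] says that the gradient tends to zero along the iterates. The other [15, Theorem 3] says that the factorized maxcut SDP has no spurious local optimum when the factor has enough rows. We prove both at full strength, under the same theorem numbers. The proofs use only calculus and linear algebra, and they invoke no result from [15] or from the other references.

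### 1.1 Derivatives along Feasible Curves

For convergence, we regard the Wolfe condition as a closed condition on the point, the search matrix and the step size together. A step of size zero violates it whenever the initial rate of descent is positive. By compactness, steps cannot be short while that rate is bounded away from zero. Each such step then lowers the objective by a fixed amount, so there are only finitely many of them.

For global optimality, we split a competing SDP matrix into rank-one terms. Each term defines a feasible curve leaving the local maximizer. The derivatives of the objective along these curves are nonpositive, and their sum is exactly the competitor's objective value minus that of the local maximizer.

### 1.2 Relationships to Existing Work

#### 1.2.1 Line Search on Manifolds

The convergence argument outlined in [15] passes to a subsequence whose step sizes vanish. It uses two limits, one for the search curves and one for their velocities, and leaves the rest to the proof of Goldfarb, Wen and Yin [6]. The retraction theory of [1, Chapter 4] treats steps whose decrease is comparable to that of a backtracking Armijo step. The Riemannian Zoutendijk theorem [14, Theorem 4.1] and the analyses in [2, 8] make Lipschitz assumptions, which [15, Theorem 2] does not. For Wolfe steps in linear spaces with a merely continuous gradient, see [11].

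The principle behind our proof is classical. Excluding short steps by the curvature condition is due to Wolfe [16], and deriving convergence from closedness and uniform decrease goes back to Zangwill [18] and Polak [13]. Our simplification is therefore modest: it removes the subsequence, both auxiliary limits and the explicit velocity formula. The shorter proof also gives more. The search matrices need only be bounded, and the number of steps with a large gradient is bounded uniformly over all starting points.

#### 1.2.2 Low-Rank Semidefinite Programming

The optimality of rank-deficient local solutions originates with Burer and Monteiro [5]. The proofs in [15], [9, Theorem 6] and [3, Corollary 8] apply second-order optimality conditions to obtain a semidefinite dual matrix, and then use SDP duality or the SDP optimality conditions. A general theory for smooth parametrizations is developed in [10]. Other rank thresholds appear in [4, 17].

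We replace this chain by one derivative and one summation. The resulting inequality (10) encodes the same dual certificate, but no optimality theory is needed to obtain or use it. Two ingredients have precedents. Perturbing an unused slice of a factorization is used by Haeffele and Vidal [7]. Averaging over directions built from a competitor is used, with the Riemannian Hessian, by Mei, Misiakiewicz, Montanari and Oliveira [12].

### 1.3 Notation

We write $\langle B,C\rangle:=\operatorname{tr}(B^\top C)$ and denote the associated norm by $\|\cdot\|_F$. With $G(X)$ the Euclidean gradient of $\mathcal F$, put

$$A(X):=G(X)X^\top-XG(X)^\top,\qquad \nabla\mathcal F(X):=A(X)X,$$

as in [15]. On $\mathcal M_n^p$ we have $\|\nabla\mathcal F(X)\|_F\le\|A(X)\|_F$, because $X$ has orthonormal columns. Direct substitution also gives $A=P\,\nabla\mathcal F\,X^\top-X\,\nabla\mathcal F^\top P$ with $P:=I-\frac12XX^\top$. Thus $A$ is continuous on $\mathcal M_n^p$ exactly when $\nabla\mathcal F$ is.

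### 1.4 Organization

Section 2 shows that the rate of descent along the Cayley curve is continuous. Sections 3 and 4 prove the two theorems, independently of each other. Section 5, which is not needed for those proofs, treats more general constraints and discusses the continuity assumption.

## 2 The Constraint-Preserving Curve

For $X\in\mathcal M_n^p$, a skew-symmetric $W\in\mathbb R^{n\times n}$ and $\tau\in\mathbb R$, define the search curve and its rate of descent by

$$Y(\tau):=QX,\qquad Q:=\Big(I+\frac\tau2W\Big)^{-1}\Big(I-\frac\tau2W\Big),\qquad s(X,W,\tau):=-\frac{\mathrm d}{\mathrm d\tau}\mathcal F(Y(\tau)). \tag{2}$$

**Lemma 1** *The curve $Y(\tau)$ is well defined and lies in $\mathcal M_n^p$. If $A$ is continuous on $\mathcal M_n^p$, then $s$ is continuous in $(X,W,\tau)$.*

*Proof* The matrix $B:=I+\frac\tau2W$ satisfies $v^\top Bv=\|v\|_2^2$, so it is invertible. It commutes with $B^\top$, so $Q=B^{-1}B^\top$ is orthogonal. The entries of $Q$ are rational functions of $(W,\tau)$ without poles. Hence $Q$ and $Q':=\partial Q/\partial\tau$ are continuous.

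Differentiating $QQ^\top=I$ shows that $S:=Q'Q^\top$ is skew-symmetric. Since $Y'=SY$, the chain rule gives

$$s(X,W,\tau)=-\langle G(Y),SY\rangle=-\tfrac12\langle A(Y),S\rangle, \tag{3}$$

which is continuous. ∎

At $\tau=0$ we have $S=-W$, so $s(X,W,0)=\frac12\langle A(X),W\rangle$.

## 3 Convergence of Curvilinear Search

Fix $\rho_1,\rho_2\in(0,1)$ and $X_0\in\mathcal M_n^p$. At iteration $k$, the method chooses a skew-symmetric $W_k$, forms the curve $Y_k$ from $(X_k,W_k)$ by (2), and sets $X_{k+1}:=Y_k(\tau_k)$ with $\tau_k\ge0$. Writing $s_k(\tau):=s(X_k,W_k,\tau)$, the Armijo–Wolfe conditions are

$$\mathcal F(X_k)-\mathcal F(X_{k+1})\ge\rho_1\tau_ks_k(0), \tag{4}$$

$$s_k(\tau_k)\le\rho_2s_k(0). \tag{5}$$

**Condition 1** *There are constants $\beta,\sigma>0$ such that, for all $k$,*

$$\|W_k\|_F\le\beta\quad\text{and}\quad s_k(0)\ge\sigma\|A(X_k)\|_F^2. \tag{6}$$

**Theorem 2** *Let $\mathcal F$ be differentiable, with $A$ continuous on $\mathcal M_n^p$. Suppose that the iterates satisfy (4), (5) and Condition 1. For each $\epsilon>0$, the number of steps taken from points with $\|A(X_k)\|_F\ge\epsilon$ is bounded in terms of $\mathcal F,\beta,\sigma,\rho_1,\rho_2$ and $\epsilon$ alone. In particular, if the sequence is infinite, then*

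$$\lim_{k\to\infty}\|\nabla\mathcal F(X_k)\|_F=0.$$

*Proof* Consider the triples $(X,W,\tau)$ with $X\in\mathcal M_n^p$, $W^\top=-W$, $\|W\|_F\le\beta$ and $0\le\tau\le1$. Let $\mathcal T$ consist of those satisfying

$$s(X,W,0)\ge\sigma\epsilon^2\quad\text{and}\quad s(X,W,\tau)\le\rho_2\,s(X,W,0).$$

By Lemma 1, $\mathcal T$ is compact. Since $\rho_2<1$, it contains no triple with $\tau=0$. Hence there is $\delta\in(0,1]$ such that $\tau\ge\delta$ on $\mathcal T$.

If $\|A(X_k)\|_F\ge\epsilon$, then (5) and (6) show that either $\tau_k>1$ or $(X_k,W_k,\tau_k)\in\mathcal T$. In both cases $\tau_k\ge\delta$, so by (4) this step lowers $\mathcal F$ by at least $\rho_1\delta\sigma\epsilon^2$. No step raises $\mathcal F$. The number of such steps is therefore at most

$$\frac{\max_{\mathcal M_n^p}\mathcal F-\min_{\mathcal M_n^p}\mathcal F}{\rho_1\delta\sigma\epsilon^2}.$$

The limit follows from $\|\nabla\mathcal F\|_F\le\|A\|_F$. ∎

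This contains [15, Theorem 2]. Condition 1 of [15] requires the descent inequality in (6) and continuity of $W$ as a function of $X$, which implies the bound in (6). Algorithm 1 of [15] takes $W=A$, so continuity of $A$ is part of that hypothesis. For any other choice of $W$, continuity of $A$ is automatic when $\mathcal F$ is continuously differentiable. Subsection 5.2 shows that it cannot be omitted.

For continuously differentiable $\mathcal F$, the theorem also covers the greedy low-rank rule of [15, Lemma 5], which can be discontinuous in $X$. In terms of columns, $A$ is the sum of the $p$ bounded matrices $G_{(i)}X_{(i)}^\top-X_{(i)}G_{(i)}^\top$. The one having the largest inner product with $A$ therefore satisfies (6) with $\sigma=1/(2p)$.

## 4 Global Optimality

For a symmetric $C\in\mathbb R^{n\times n}$, consider the SDP

$$\max_{Z\succeq0}\ \langle C,Z\rangle,\quad\text{s.t. } Z_{ii}=1,\ i=1,\dots,n, \tag{7}$$

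and its factorized form

$$\max_{V=[V_1,\dots,V_n]\in\mathbb R^{p\times n}}\ \langle C,V^\top V\rangle,\quad\text{s.t. }\|V_i\|_2=1,\ i=1,\dots,n. \tag{8}$$

The statement in [15] says "local minimizer", but its proof uses the conditions for a local maximizer of (8). We use the latter term.

**Theorem 3** *Let $r:=\min\{\operatorname{rank}(C+D):D\text{ diagonal}\}$ and $\bar p:=\min\{n,n+1-r\}$. If $p\ge\bar p$, then every local maximizer $V$ of (8) is a global maximizer, and $\bar Z:=V^\top V$ solves (7).*

*Proof* Part 1): some unit vector $z$ is orthogonal to every $V_i$. With the other columns fixed, the objective is a constant plus $2g_i^\top V_i$, where $g_i:=\sum_{j\ne i}C_{ij}V_j$. Its derivative along each great circle through $V_i$ vanishes at $V_i$, so $g_i$ is a multiple of $V_i$. (For $p=1$ this conclusion is automatic.) Thus $V(C+D)=0$ for some diagonal $D$.

If $C+D=0$, the objective of (7) is constant on its feasible set, and the theorem holds. Otherwise

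$$\operatorname{rank}V\le n-\max\{1,r\}=\bar p-1<p,$$

and $z$ exists.

Part 2): comparison with a feasible $Z$. For $a\in\mathbb R^n$ and small $t\ge0$, the vectors

$$V_i(t):=\sqrt{1-ta_i^2}\;V_i+\sqrt t\,a_iz \tag{9}$$

have unit length, tend to $V_i$ as $t\to0$, and satisfy

$$V_i(t)^\top V_j(t)=\sqrt{(1-ta_i^2)(1-ta_j^2)}\;\bar Z_{ij}+ta_ia_j.$$

By local maximality, the right derivative of the objective at $t=0$ is nonpositive:

$$\sum_{i,j}C_{ij}\Big(a_ia_j-\frac{a_i^2+a_j^2}{2}\,\bar Z_{ij}\Big)\le0. \tag{10}$$

Let $Z$ be feasible for (7), and sum (10) over the $n$ columns $a$ of $Z^{1/2}$. The products $a_ia_j$ sum to $Z_{ij}$, and the squares $a_i^2$ sum to $Z_{ii}=1$. The result is $\langle C,Z-\bar Z\rangle\le0$, so $\bar Z$ solves (7). Every feasible point of (8) gives a feasible point of (7) with the same value, so $V$ solves (8). ∎

## 5 Extensions

### 5.1 Generalizations

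Wen and Yin also indicate a more general version of each theorem. The same proofs give both.

*Generalized orthogonality.* Let the constraint be $X^*MX=K$, where $X\in\mathbb C^{n\times p}$, $M\succ0$ and $K$ is nonsingular and Hermitian. Let $\mathcal F$ be continuously differentiable in the real and imaginary parts of $X$. Now $A:=GX^*M-MXG^*$ and $\nabla\mathcal F:=AXK^{-1}$. For skew-Hermitian $W$, the curve is defined by

$$Y=X-\frac\tau2WM(X+Y).$$

Since $\operatorname{Re}\,v^*M(I+\frac\tau2WM)v=v^*Mv$, this equation has a unique solution, smooth in $(X,W,\tau)$. Hence $s$ is continuous. The difference $Y^*MY-X^*MX$ is the Hermitian part of

$$(X+Y)^*M(Y-X)=-\frac\tau2(X+Y)^*MWM(X+Y).$$

The right side is skew-Hermitian, so $Y$ is feasible. The feasible set is compact, and on it $\|\nabla\mathcal F\|_F$ is at most a constant times $\|A\|_F$. Under (4)–(6), the proof of Theorem 2 therefore applies unchanged. It also applies to a finite product of such sets, with $X$, $W$ and $A$ read as tuples.

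*Partial diagonal constraints.* Suppose that (7) only requires $Z_{ii}=b_i>0$ for $i$ in a set $\Omega$, and modify (8) accordingly. In part 1), a free column $i\notin\Omega$ gives $\sum_jC_{ij}V_j=0$. We may therefore take $D$ supported on $\Omega$, and the rest of that part is unchanged.

In part 2), replace $a_i^2$ in (9) and (10) by $w_i$, where $w_i:=a_i^2/b_i$ for $i\in\Omega$ and $w_i:=1/n$ otherwise. The terms $a_iz$ and $a_ia_j$ stay as they are. The curve is feasible, and each $w_i$ again sums to $1$ over the columns of $Z^{1/2}$. Thus Theorem 3 holds with the same $\bar p$.

### 5.2 Discussion on the Continuity Assumption

When $W\ne A$, differentiability of $\mathcal F$ and continuity of $W$ do not suffice in Theorem 2. On the unit circle, with $X=(x_1,x_2)^\top$ and $e_1=(1,0)^\top$, take

$$\mathcal F(X):=h\big(x_1+\tfrac12\big),\qquad h(u):=\int_0^u\Big(1+\cos\frac1v\Big)\mathrm dv,\qquad W:=e_1X^\top-Xe_1^\top.$$

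Integration by parts gives $h(u)=u+O(u^2)$ near $0$. So $h$ is differentiable and strictly increasing, with $0\le h'\le2$. Since $A=h'W$, Condition 1 holds with $\sigma=\frac14$. The matrix $Q$ rotates by $2\arctan(\tau x_2/2)$. For $x_2\ne0$, the curve thus sets out toward $-e_1$ and covers an open half circle.

Let $\rho_1=\frac14$, $\rho_2=\frac12$ and $u_k:=1/(\pi k)$. For large $k$, give $X_k$ the first coordinate $u_k-\frac12$, and let the second coordinate change sign exactly on the steps from odd $k$. Each $X_{k+1}$ then lies on the curve from $X_k$. Moreover, $h'(u_k)$ equals $0$ for odd $k$ and $2$ for even $k$.

- For odd $k$, we have $s_k(\tau_k)<0=s_k(0)$, and $\mathcal F$ strictly decreases.
- For even $k$, we have $s_k(\tau_k)=0<s_k(0)$. The decrease of $\mathcal F$ is asymptotic to $u_k-u_{k+1}$, while $\tau_ks_k(0)$ is asymptotic to $2(u_k-u_{k+1})$.

Hence (4) and (5) hold strictly for all large $k$, and we start the sequence there. Because the inequalities are strict, each odd iterate can be moved slightly so that no iterate is stationary. Yet $\|\nabla\mathcal F(X_k)\|_F\to\sqrt3$ along the even indices.

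## 6 Conclusions

Both theorems of [15] follow from first derivatives along feasible curves. For a continuous gradient and bounded search matrices with sufficient descent, convergence comes from a compact set of Wolfe steps that avoids $\tau=0$. For the factorized maxcut SDP with $p\ge\bar p$, global optimality comes from summing (10) over the rank-one terms of a competitor.
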